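\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\qsim}{q_{\rm sim}}
\newcommand{\qseq}{q_{\rm seq}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\seeproof}[1]{\noindent\emph{See Appendix~\ref{#1} for the proof.}}

\title{Optimal Finite-Iteration Error and Local Rates for\\ Alternating Power Iteration in Spiked Tensor PCA}
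\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the informative fixed point of alternating power iteration can be approached in an asymmetric rank-one spiked tensor of fixed order $d\ge3$ with Gaussian noise. Xiang and Zhang proved that simultaneous sweeps converge to this point geometrically. Our main result is a lower bound for every adaptive randomized algorithm that reads the tensor through mode-wise contractions. The bound is an explicit $d$-dimensional recursion. It holds for a number of contractions linear in the dimension, even when the planted vectors are revealed.

Once the signal strength $\beta$ exceeds a constant, the recursion is the exact optimal error at every fixed iteration, and a shifted power iteration attains its geometric rate. The best factor per $d$ contractions has order $\beta^{-d/(d-1)}$, whereas simultaneous sweeps cannot do better than order $\beta^{-1}$. For equal dimensions, the optimal rate is attained by cyclic over-relaxation with Young's parameter. As $\beta\to\infty$, it is attained by plain sequential power iteration, including the leading constant. The lower bound comes from moving the unobserved noise along the gradient of the injective norm.
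\end{abstract}

\section{Introduction}

Alternating power iteration is the standard method for computing a best rank-one approximation of a tensor \cite{DDV,ZG}. In the spiked model of Tensor PCA \cite{MR}, it is used to refine a rough estimate of the signal, and its statistical accuracy has been studied under Gaussian and heavy-tailed noise \cite{HHYC,AY}. We ask whether any method built from the same operation can converge faster.

Fix $d\ge3$ and deterministic unit vectors $x^{(i)}\in\R^{n_i}$, and put $N=\sum_in_i$. The model is
\begin{equation}\label{eq:model}
T=\beta\,x^{(1)}\otimes\cdots\otimes x^{(d)}+Z .
\end{equation}
For a tuple $U=(u^{(1)},\ldots,u^{(d)})$, the \emph{mode-$i$ contraction} $T(U^{(-i)})\in\R^{n_i}$ is obtained by inserting $u^{(j)}$ in every slot $j\ne i$. Alternating power iteration replaces $u^{(i)}$ by this vector, normalized. The \emph{simultaneous} version updates all modes at once, and the \emph{sequential} version updates them in cyclic order. In both cases a sweep costs $d$ contractions. Let
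\[
\lambda_\star=\|T\|:=\max\{T(U):\|u^{(1)}\|=\cdots=\|u^{(d)}\|=1\}
\]
be the injective norm, and let $U_\star$ be a maximizer.

Xiang and Zhang \cite{XZ} analyze the simultaneous version under a fourth-moment condition, in the regime $\omega_{N,d}:=\beta/N^{(d-2)/4}\to\infty$. They show that a basin of radius $r/\beta$ around the planted tuple contains a unique fixed point, and that each sweep reduces the distance to it by a factor $O(\beta^{-1}+r\,\omega_{N,d}^{-2})$. For Gaussian noise this fixed point is $U_\star$ (Lemma~\ref{lem:local}). They prove no lower bound on the rate, and they leave sequential updates open.

\paragraph{Assumptions and regimes.}
The entries of $Z$ are independent $\mathcal N(0,1/N)$ variables, and $n_i/N\to c_i>0$. This noise satisfies the hypotheses of \cite{XZ}, so our lower bounds limit every improvement that is valid under those hypotheses. Constants $c,C,K,\beta_0$ depend on $d$ and $(c_i)$ unless stated otherwise, and $\beta_0$ is taken sufficiently large. We fix $K\ge1$ with $\Pbb(\|Z\|\ge K)\le e^{-2N}$ \cite{TS}. Note that $|\lambda_\star-\beta|\le\|Z\|$.

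\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Algorithm & Signal scale & Output\\
\midrule
Theorem~\ref{thm:lower} & any, with $\eta N$ contractions & $0\le\beta\le e^N$ & lower bound at every round\\
Theorem~\ref{thm:finite} & conditional means & fixed $\beta\ge\beta_0$ & equality at every fixed round\\
Theorem~\ref{thm:rate} & shifted power iteration & $\beta\ge\beta_0$ & matching geometric rate\\
Proposition~\ref{prop:advice} & any, after a same-sample hint & $\beta\ge0$ & same recursion, smaller constants\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Summary of results.}
Write $\cE_i$ for the squared sine of the angle between the current mode-$i$ estimate and $u_\star^{(i)}$. There are explicit numbers $\kappa_i$, asymptotic to $c_i/\beta^2$ at high signal, for which the optimal errors start at $\cE_i=\kappa_i$ and evolve by
\begin{equation}\label{eq:intro}
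\cE_i\ \longleftarrow\ \kappa_i\Big(1-\prod_{j\ne i}(1-\cE_j)\Big)
\end{equation}
whenever mode $i$ is contracted. The initial value is the statistical noise floor, and the later values describe the transient. Neither adaptivity nor parallel contractions in the same mode can improve on \eqref{eq:intro}.

The error of a newly updated mode is governed by the worst of the other modes. Gaining one power of $\beta$ therefore takes $d-1$ contractions, whereas simultaneous sweeps spend $d$. At high signal and high accuracy, the number of contractions used by the simultaneous iteration can thus be divided by $d/(d-1)$, and by no more.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Informal main theorem.} For Gaussian noise and $\beta\ge\beta_0$, recursion \eqref{eq:intro} gives the smallest error achievable from $o(N)$ mode-wise contractions, both at fixed iteration times and in geometric rate. For equal dimensions and $\beta\to\infty$, the optimal factor per $d$ contractions is $(1+o(1))(\sqrt d\,\beta)^{-d/(d-1)}$, and sequential alternating power iteration achieves it.
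\end{minipage}}
\end{center}

\paragraph{Related work.}
Local linear convergence of alternating methods is classically proved by linearizing them into block Jacobi or Gauss--Seidel iterations \cite{ZG}. Oseledets, Rakhuba and Uschmajew \cite{ORU} show that Young's relaxation parameter \cite{Young} is the best one for low-rank matrix problems. For tensor trains, where there are more than two blocks, they retain it only as a heuristic. In our model with equal dimensions, it gives the optimal rate among all algorithms.

Lower bounds against adaptive matrix--vector algorithms are known for eigenvectors and linear systems \cite{SER,BHSW,DEM}. For tensors, the closest result is that of Khoury \cite{Kh}, who determines up to constants how many contractions are needed to find a hidden symmetric cubic spike. We reveal the spike and bound the remaining error, down to exponentially small scales. Celentano, Montanari and Wu \cite{CMW} obtain exact recursions for the estimation error of first-order methods on random matrices over a fixed number of steps.

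The block Hessian and the functions $g_i$ used below appear in the work of Seddik, Guillaud and Couillet \cite{SGC}, which builds on \cite{GCC}. Under an assumption on the stationary point, they use Gaussian integration by parts to derive an overlap formula that is round zero of \eqref{eq:intro}. Our one-step inequality is a conditional, exponential counterpart of that calculation. It rests on the change-of-variables formula for monotone shifts of Gaussian measure \cite{UZ}.

Our upper bounds borrow the Onsager correction and non-backtracking expansion of approximate message passing \cite{BLM}, the Haagerup inequality for semicircular systems \cite{Boz}, and strong asymptotic freeness \cite{FSW}. We transfer these tools to the Hessian at $U_\star$ by the Kac--Rice method \cite{AW,ABC} and a second-moment argument as in \cite{MRZ}.

\paragraph{Organization.}
Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:upper} the matching algorithms. Section~\ref{sec:equal} evaluates the rates and works out order three. Section~\ref{sec:warm} treats same-sample warm starts. The appendices contain the proofs in the same order.

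\section{Fixed-order $d$-mode lower bound}\label{sec:lower}

\subsection{The tangent Hessian}

For a tensor $Y$ and a tuple $U$ of unit vectors, let $H_Y(U)$ be the following symmetric operator on $\bigoplus_j(u^{(j)})^\perp$. Its diagonal blocks vanish. Its $(j,k)$ block is the bilinear form obtained from $Y$ by inserting $u^{(l)}$ in every slot $l\ne j,k$. Let $P_j$ project onto the $j$th block, and put $H=H_T(U_\star)$. Maximality gives
\begin{equation}\label{eq:kkt}
T(U_\star^{(-i)})=\lambda_\star u_\star^{(i)},\qquad H\preceq\lambda_\star I .
\end{equation}
For deterministic $U$, the operator $H_Z(U)$ is distributed as the \emph{reference matrix} $X$. This is the symmetric matrix with block sizes $n_j-1$, zero diagonal blocks, and independent $\mathcal N(0,1/N)$ entries above them.

\begin{lemma}[Reference spectrum]\label{lem:ref}
There are $\lambda_+>0$ and probability measures $\nu_i$ on $[-\lambda_+,\lambda_+]$ such that, in probability, $\|X\|\to\lambda_+$ and
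\[
N^{-1}\tr P_i(z-X)^{-1}\to c_ig_i(z),\qquad g_i(z):=\int\frac{\nu_i(dy)}{z-y},
\]
for every nonreal $z$. For real $\lambda>\lambda_+$,
\begin{equation}\label{eq:dyson}
\frac1{g_i(\lambda)}=\lambda-\sum_{j\ne i}c_jg_j(\lambda).
\end{equation}
The function $\lambda g_i(\lambda)$ extends continuously to $[\lambda_+,\infty]$, lies in $[1,C]$, and equals $1$ at infinity. If all $c_i=1/d$, then $\lambda_+=2\sqrt{(d-1)/d}$.
\end{lemma}
\seeproof{app:ref}

\medskip
The coefficients of the recursion are
\begin{equation}\label{eq:kappa}
\kappa_i:=c_i\,g_i(\bar\lambda)^2,\qquad \bar\lambda:=\max\{\lambda_\star,\lambda_+\}.
\end{equation}
We call $T$ \emph{$(\delta,\zeta)$-regular} if, at every maximizer and for every $j$,
\[
\big|N^{-1}\tr P_j(\lambda'-H)^{-1}-c_jg_j(\lambda')\big|\le\zeta/\lambda',\qquad\lambda':=(1+\delta)\bar\lambda .
\]

\begin{lemma}[Regularity at the maximizer]\label{lem:regular}
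Fix $\delta,\zeta\in(0,1)$. For all large $N$ and every $\beta\ge0$, the tensor \eqref{eq:model} is $(\delta,\zeta)$-regular with probability at least $1-e^{-N}$.
\end{lemma}
\seeproof{app:regular}

\subsection{The one-step inequality}\label{sec:step}

Fix a mode $i$ and subspaces $V\subseteq\R^{n_i}$ and $Q\subseteq\bigotimes_{j\ne i}\R^{n_j}$. We list mode $i$ first and put $\cS=V^\perp\otimes Q^\perp$. In this subsection $T=T_0+G$, where $T_0$ is any deterministic tensor whose mode-$i$ fibres lie in $V$, and $G$ is a centered Gaussian element of $\cS$ with covariance $I/N$. In the application, $G$ is a part of the noise that the algorithm has not seen. Set
\[
w=\bigotimes_{j\ne i}u_\star^{(j)},\qquad r=\dist(u_\star^{(i)},V),\qquad s=\dist(w,Q).
\]

\begin{proposition}[One-step inequality]\label{prop:step}
For every $\epsilon\in(0,1)$ there are $\delta,\zeta,\eta\in(0,1/2)$ with the following property for all large $N$. If $\dim V+\dim Q\le3\eta N$, then with probability at least $1-e^{-2\eta N}$ every maximizer satisfies the implication
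\[
T\text{ is $(\delta,\zeta)$-regular},\quad\lambda_\star\le2e^N,\quad s\ge e^{-2N^2}
\quad\Longrightarrow\quad r^2\ge(1-\epsilon)\kappa_is^2 .
\]
\end{proposition}
\seeproof{app:step}

\medskip
The error in this inequality is multiplicative. It can therefore be iterated far below the scale $N^{-1/2}$ of ordinary fluctuations.

\subsection{The finite-iteration recursion}

\begin{definition}[Contraction algorithm]\label{def:alg}
A contraction algorithm knows $\beta$ and the planted vectors, and has a random seed independent of $Z$. In round $t\ge1$ it chooses a set $S_t\subseteq[d]$. It then requests one or more contractions, at arbitrary arguments and in modes belonging to $S_t$, and receives their exact values. It outputs a tuple $U_t$ of unit vectors after each round, and a tuple $U_0$ before the first. All choices are measurable functions of the seed and the answers received so far.
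\end{definition}

This class contains power iteration with any ordering or momentum, gradient and conjugate-gradient methods, and Krylov methods built from contractions. Given the realized sets $S_t$ and a positive vector $k$, define $\cE_{0,i}(k)=k_i$ and
\begin{equation}\label{eq:rec}
\cE_{t,i}(k)=
\begin{cases}
k_i\big(1-\prod_{j\ne i}(1-\cE_{t-1,j}(k))\big),&i\in S_t,\\
\cE_{t-1,i}(k),&i\notin S_t.
\end{cases}
\end{equation}

\begin{theorem}[Finite-iteration lower bound]\label{thm:lower}
For every $\epsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all large $N$ and all $\beta\in[0,e^N]$. Every contraction algorithm that uses at most $\eta N$ contractions satisfies, with probability at least $1-e^{-\eta N}$,
\[
\sin^2\angle\big(u_t^{(i)},u_\star^{(i)}\big)\ge\cE_{t,i}\big((1-\epsilon)\kappa\big)\qquad\text{for all rounds $t$ and modes $i$.}
\]
\end{theorem}
\seeproof{app:lower}

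\medskip
To read off rates, linearize \eqref{eq:rec}. Let $A_S$ be the $d\times d$ matrix that replaces $\alpha_i$ by $\kappa_i\sum_{j\ne i}\alpha_j$ for $i\in S$ and fixes the other coordinates. With $\spr$ denoting spectral radius, set
\[
q(S_1,\ldots,S_p)=\spr(A_{S_p}\cdots A_{S_1})^{1/(2p)},\qquad
\qsim=q([d]),\qquad
\qseq=\inf_{p,\,i_1,\ldots,i_p}q(\{i_1\},\ldots,\{i_p\}).
\]

\begin{corollary}[Geometric lower bound]\label{cor:rate}
In Theorem~\ref{thm:lower}, suppose also that $\beta\ge\beta_0$. With probability at least $1-2e^{-\eta N}$,
\[
\max_i\sin\angle\big(u_t^{(i)},u_\star^{(i)}\big)\ge\frac{c_\epsilon}{\beta}\big((1-\epsilon)q\big)^t\qquad\text{for all $t$,}
\]
where $q=\qsim$. If every $S_t$ is a singleton, the bound holds with $q=\qseq$.
\end{corollary}
\seeproof{app:cor}

\medskip
Any algorithm can issue its contractions one at a time. The bound with $\qseq$ therefore always applies when $t$ counts contractions.

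\section{Matching local dynamics}\label{sec:upper}

\subsection{The local basin and its Hessian}

Put $r_0=1/(2\sqrt d)$ and $\|U-U'\|_{\max}=\max_i\|u^{(i)}-u'^{(i)}\|$.

\begin{lemma}[Local geometry]\label{lem:local}
Suppose $\|Z\|\le K'$ and $\beta\ge\beta_0(K')$. The following hold with $C=C(K')$.
\begin{enumerate}
\item[(i)] After an even number of sign changes, $\|u_\star^{(i)}-x^{(i)}\|\le3K'/\beta$ for all $i$. Also $\|H\|\le C$.
\item[(ii)] Let $\|U-U_\star\|_{\max}\le\gamma\le2r_0$, let $\|y_j-u_\star^{(i)}\|\le\gamma$, and let $|b_j|\le1$. Then $T(U^{(-i)})-\sum_{j\ne i}b_jy_j$ has norm at least $\beta/4$, and its normalization is within $C\gamma/\beta$ of $u_\star^{(i)}$.
\item[(iii)] $U_\star$ is the only critical point of $U\mapsto T(U)$ within $r_0$ of the planted tuple.
\end{enumerate}
\end{lemma}
\seeproof{app:local}

\medskip
From now on $U_\star$ carries the signs in (i). Although $U_\star$ depends on the noise, its Hessian inherits the high-probability properties of $X$.

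\begin{proposition}[Hessian comparison]\label{prop:contig}
Let $\beta\ge\beta_0$ and let $N$ be large. For every Borel set $\cB$ of matrices that is invariant under block-diagonal orthogonal conjugation,
\[
\Pbb(H\in\cB)\le C\,\Pbb(X\in\cB)^{1/4}+e^{-2N}.
\]
\end{proposition}
\seeproof{app:contig}

\medskip
The simultaneous power map has the symmetric Jacobian $H/\lambda_\star$ at $U_\star$. Its exact asymptotic factor per sweep is therefore $(\lambda_++o_\Pbb(1))/\lambda_\star$.

\subsection{Exact error at fixed iteration times}

\begin{theorem}[Finite-iteration attainment]\label{thm:finite}
Fix $\beta\ge\beta_0$ and nonempty sets $S_1,\ldots,S_m\subseteq[d]$. There is a contraction algorithm, with one contraction for each $i\in S_t$ in round $t$, such that
\[
\sin^2\angle\big(u_t^{(i)},u_\star^{(i)}\big)=\cE_{t,i}(\kappa)+o_\Pbb(1)\qquad(0\le t\le m,\ i\in[d]).
\]
\end{theorem}
\seeproof{app:finite}

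\subsection{A shifted power iteration}

The algorithm of Theorem~\ref{thm:finite} uses the planted vectors and conditional expectations. The geometric rate can be reached without them.

Call a schedule \emph{admissible} if $S_t=[d]$ for all $t$, or if it is a periodic sequence of singletons that visits every mode. Extend it periodically to $t\le0$, and let $\tau_j(t)=\max\{t'<t:j\in S_{t'}\}$. Put $U_t=U_0$ for $t\le0$. For $t\ge1$, keep the modes outside $S_t$ unchanged, and for $i\in S_t$ let $u_t^{(i)}$ be the normalization of
\begin{equation}\label{eq:iter}
T\big(U_{t-1}^{(-i)}\big)-\sum_{j\ne i}b_j\,u^{(i)}_{\tau_j(t)-1},\qquad b_j=c_j\,g_j(\E\lambda_\star).
\end{equation}
For simultaneous sweeps the correction is a momentum term in $u^{(i)}_{t-2}$. For the cyclic schedule $\{1\},\ldots,\{d\}$ it is a multiple of the current vector $u^{(i)}_{t-1}$.

\begin{theorem}[Attainment of the rate]\label{thm:rate}
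Fix $\epsilon>0$ and an admissible schedule of period $p$, and put $q=q(S_1,\ldots,S_p)$. There is a constant $C_{\epsilon,p}$ such that, for every sequence $\beta\ge\beta_0$, with probability tending to one,
\[
\|U_t-U_\star\|_{\max}\le\beta^{C_{\epsilon,p}}\big((1+\epsilon)q\big)^t
\]
for all $t\ge0$ and all $U_0$ within $r_0$ of the planted tuple. If the schedule is cyclic and $\beta\to\infty$, the same conclusion holds with $b_1=\cdots=b_d=0$.
\end{theorem}
\seeproof{app:rate}

\section{Explicit rates and high-signal scale accounting}\label{sec:equal}

For $0<k\le1/(d-1)$, let $\phi(k)\in(0,1]$ be the positive root of
\[
y^{d-1}=k\,(1+y+\cdots+y^{d-2}).
\]

\begin{proposition}[The best schedule]\label{prop:schedule}
Suppose $\beta\ge\beta_0$ and $\|Z\|\le K$. Then
\[
\phi\big(\min_i\kappa_i\big)\le\qseq^2\le q(\{1\},\ldots,\{d\})^2\le\phi\big(\max_i\kappa_i\big).
\]
In particular $\qseq\asymp\beta^{-1/(d-1)}$, while $\qsim\asymp\beta^{-1}$. For equal dimensions, the cyclic schedule attains $\qseq$.
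\end{proposition}
\seeproof{app:schedule}

\subsection{Equal dimensions}

Let all $c_i=1/d$, and let $\rho=\lambda_+/\lambda_\star$ be the factor of the simultaneous power map. Solving \eqref{eq:dyson} gives
\[
\lambda_\star g_i(\lambda_\star)=\varpi:=\frac2{1+\sqrt{1-\rho^2}},\qquad\kappa_i=\kappa:=\frac{\varpi-1}{d-1}.
\]
The number $\varpi$ is Young's parameter. With $\lambda_\star$ in place of $\E\lambda_\star$, the cyclic update \eqref{eq:iter} is proportional to $\varpi\,T(U^{(-i)})/\lambda_\star+(1-\varpi)u^{(i)}$, which is successive over-relaxation. The factors per sweep are as follows.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Method & Factor for $\beta\ge\beta_0$ & Asymptotics as $\beta\to\infty$\\
\midrule
Simultaneous power iteration & $\rho$ & $2\sqrt{(d-1)/d}\;\beta^{-1}$\\
Best method with simultaneous sweeps & $\sqrt{\varpi-1}$ & $\sqrt{(d-1)/d}\;\beta^{-1}$\\
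Best method per $d$ contractions & $\phi(\kappa)^{d/2}$ & $(\sqrt d\,\beta)^{-d/(d-1)}$\\
\bottomrule
\end{tabular}
\end{center}

The regime of \cite{XZ} has $\beta\to\infty$, so plain sequential iteration attains the last entry there. The reason is that the shift contributes order $\beta^{-2}$ per sweep. This is negligible against $\beta^{-d/(d-1)}$ exactly when $d\ge3$.

\subsection{The order-three example}

Let $d=3$ with equal dimensions and the cyclic schedule. Write $\cE_t$ for the optimal squared error of the mode updated in round $t$. Then
\[
\cE_t=\kappa\,(\cE_{t-1}+\cE_{t-2}-\cE_{t-1}\cE_{t-2}),\qquad\cE_0=\cE_{-1}=\kappa .
\]
The linear part is a weighted Fibonacci recursion, with $\qseq^2=(\kappa+\sqrt{\kappa^2+4\kappa})/2$. In the long run, six contractions reduce the error by order $\beta^{-3}$ when used sequentially, and by order $\beta^{-2}$ when used in two simultaneous sweeps.

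\section{Same-sample warm starts}\label{sec:warm}

Definition~\ref{def:alg} covers every initializer that is independent of the noise. Same-sample initializers need some restriction, since $U_\star$ is one of them. We restrict only their description length.

\begin{proposition}[Lower bound after a hint]\label{prop:advice}
There are $\eta,C>0$ such that the following holds for all large $N$ and all $\beta,L\ge0$. Suppose a contraction algorithm first receives an arbitrary measurable function of $T$ that takes at most $e^{LN}$ values, and then uses at most $\eta N$ contractions. With probability at least $1-e^{-N}$,
\[
\sin^2\angle\big(u_t^{(i)},u_\star^{(i)}\big)\ge\cE_{t,i}(k)\quad\text{for all $t,i$},\qquad k_1=\cdots=k_d=e^{-C(L+1)}\lambda_\star^{-2}.
\]
\end{proposition}
\seeproof{app:advice}

\medskip
Rounding the centered-Gram initializer of \cite{XZ} to a net of small fixed mesh preserves its constant correlation with the signal and gives $L=O(1)$. The proofs of Corollary~\ref{cor:rate} and Proposition~\ref{prop:schedule} then apply with $k$ in place of $\kappa$. For $\beta\ge\beta_0$, the error after $m\le\eta N$ contractions is still at least $(c/\beta)^{1+m/(d-1)}$.

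\section{Conclusion}

For Gaussian noise, the geometric transient in the local theory of \cite{XZ} improves to $\beta^{-d/(d-1)}$ per sweep, and no contraction algorithm improves it further. A single recursion gives the noise floor, the optimal error at each fixed round, and the optimal rate.

Several cases remain open. Our matching algorithms require $\beta\ge\beta_0$, and we do not prove that the constants are the same for other noise laws. Proposition~\ref{prop:advice} does not cover the unrounded centered-Gram initializer. Methods that form whole matrix slices, such as exact Newton iteration, lie outside the model.

\appendix

\section{Proofs for Section~\ref{sec:lower}: the lower bound}

\subsection{Proof of Lemma~\ref{lem:ref} (Reference spectrum)}\label{app:ref}

We use the following case of the strong asymptotic freeness theorem of \cite{FSW}. Let $Y$ be a GOE matrix with limiting spectrum $[-2,2]$. For every noncommutative polynomial, its normalized trace and operator norm at $(Y,P_1,\ldots,P_d)$ converge almost surely to its trace and norm at $(\mathsf s,\mathsf p_1,\ldots,\mathsf p_d)$ in the reduced free product. Here the $\mathsf p_i$ are mutually orthogonal projections of trace $c_i$, and $\mathsf s$ is a standard semicircular element free from them. Up to a factor tending to one, $X=\sum_{i\ne j}P_iYP_j$.

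The limit has the following Fock realization \cite{Sh}. Take the Hilbert space whose orthonormal basis consists of the nonempty words over $[d]$. Let $\mathsf p_i$ project onto the words that begin with $i$. Let $\ell_{ij}$ send a word $j\cdots$ to $\sqrt{c_i}$ times the word $ij\cdots$, and send all other words to zero. Then $\mathsf p_i\mathsf s\,\mathsf p_j=\ell_{ij}+\ell_{ji}^*$. The trace is the $c_i$-weighted sum of the diagonal entries at the one-letter words $i$.

Thus the limit $\mathsf h$ of $X$ has blocks $\ell_{ij}+\ell_{ji}^*$ for $i\ne j$. Put $\lambda_+=\|\mathsf h\|$, and let $\nu_i$ be the spectral measure of $\mathsf h$ at the word $i$. The two limits follow, the second by polynomial approximation.

The operator $\mathsf h$ is the weighted adjacency operator of a forest. The root $i$ has children $ji$, $j\ne i$, with edge weights $\sqrt{c_j}$, and the subtree at $ji$ is a copy of the tree rooted at $j$. The Schur complement formula gives \eqref{eq:dyson}. All $g_j$ are positive and decreasing on $(\lambda_+,\infty)$. Hence \eqref{eq:dyson} implies $1/\lambda\le g_j(\lambda)\le\lambda/c_j$, and $g_j$ has a finite limit at $\lambda_+$. Clearly $\lambda g_j(\lambda)\to1$ at infinity.

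If all $c_i=1/d$, then $\sum_{i\ne j}\ell_{ij}$ is $\sqrt{(d-1)/d}$ times an isometry that increases word length. That isometry is a direct sum of unilateral shifts, so $\lambda_+=2\sqrt{(d-1)/d}$.\qed

\subsection{Proof of Lemma~\ref{lem:regular} (Regularity at the maximizer)}\label{app:regular}

Put $z=\lambda'(1+\mathrm i\delta')$ with $\delta'=\zeta\delta^2/32$. By \eqref{eq:kkt}, the spectrum of $H$ is at distance at least $\delta\lambda'/2$ from $\lambda'$, and so is the support of $\nu_j$. Replacing $\lambda'$ by $z$ therefore changes each of the two terms in the definition of regularity by at most $\zeta/(8\lambda')$. The signal contributes an operator of rank at most $d$ to $H$. Removing it changes the normalized trace at $z$ by at most $2d/(N\delta'\lambda')$. It remains to show that
\[
F(U,z):=z\Big(N^{-1}\tr P_j\big(z-H_Z(U)\big)^{-1}-c_jg_j(z)\Big)
\]
has modulus at most $\zeta/2$ for all $U$ and all $z\in(1+\mathrm i\delta')[\lambda_+,\infty)$. Constants in the rest of this proof may depend on $\delta$ and $\zeta$.

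For fixed $(U,z)$, Lemma~\ref{lem:ref} gives $\E F\to0$, uniformly in $U$. Moreover $F$ is $C/N$-Lipschitz in the standard Gaussian array $\sqrt NZ$. Hence $\Pbb(|F|>\zeta/4)\le e^{-cN^2}$ for large $N$.

On $\{\|Z\|\le K\}$, the operator $H_Z(U)$, extended by zero to $\R^N$, has norm at most $dK$ and is $C$-Lipschitz in $U$ in operator norm. The norm bound settles all $z$ of modulus above a large constant. The remaining pairs $(U,z)$ are handled by a product net with $e^{CN}$ tuples and a bounded number of values of $z$. A union bound finishes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:step} (One-step inequality)}\label{app:step}

\emph{Step 1: a monotone change of variables.}
The function $\Phi(G)=\|T_0+G\|$ on $\cS$ is convex and semialgebraic. In particular it is $C^2$ on an open set of full measure, on which we work. For $a>0$ the map $G\mapsto G+a\nabla\Phi(G)$ is injective there, because $\nabla\Phi$ is monotone. Its image has Gaussian measure at most one. Changing variables gives $\E M_a\le1$, where
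\begin{equation}\label{eq:Ma}
M_a:=\det\big(I+a\nabla^2\Phi\big)\exp\Big(-Na\langle G,\nabla\Phi\rangle-\tfrac12Na^2\|\nabla\Phi\|_F^2\Big).
\end{equation}
We show that a violation of the implication makes some $M_a$ exponentially large.

\emph{Step 2: derivatives of the norm.}
Fix a maximizer, and put $y=P_{V^\perp}u_\star^{(i)}$ and $f=P_{Q^\perp}w$, so that $\|y\|=r$ and $\|f\|=s$. For a tangent vector $h=(h_j)$, define
\[
Jh=\sum_ju_\star^{(1)}\otimes\cdots\otimes h_j\otimes\cdots\otimes u_\star^{(d)}=h_i\otimes w+u_\star^{(i)}\otimes J'h,\qquad B=P_\cS J .
\]
The summands are orthogonal, so $J$ is an isometry and $\|J'h\|^2=\sum_{j\ne i}\|h_j\|^2$. For $\Delta\in\cS$, evaluate $T+\theta\Delta$ at the normalizations of the vectors $u_\star^{(j)}+\theta h_j$. By \eqref{eq:kkt}, as $\theta\to0$,
\[
\Phi(G+\theta\Delta)\ge\lambda_\star+\theta\langle\Delta,y\otimes f\rangle+\theta^2\Big(\langle\Delta,Bh\rangle-\tfrac12\langle h,(\lambda_\star-H)h\rangle\Big)+O(\theta^3).
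\]
The first-order terms must agree, so $\nabla\Phi=y\otimes f$. Since $y\perp V$, we have $\langle G,y\otimes f\rangle=\langle T,y\otimes w\rangle$. Therefore
\begin{equation}\label{eq:grad}
\langle G,\nabla\Phi\rangle=\lambda_\star r^2,\qquad\|\nabla\Phi\|_F=rs .
\end{equation}
Let $R=(\lambda'-H)^{-1}$, so that $0\prec R\preceq(\delta\bar\lambda)^{-1}I$. In the second-order term, replace $\lambda_\star$ by the larger number $\lambda'$ and take $h=RB^*\Delta$. This gives
\begin{equation}\label{eq:hess}
\nabla^2\Phi\succeq BRB^* .
\end{equation}

\emph{Step 3: the trace.}
We have $Bh=P_{V^\perp}h_i\otimes f+y\otimes P_{Q^\perp}J'h$, and hence $\|B\|^2\le s^2+r^2$. Put $D=s^2P_i+r^2\sum_{j\ne i}P_j$ and $m=\dim V+\dim Q$. The conditions $h_i\perp V$ and $J'h\perp Q$ define a subspace of codimension at most $m$. On it, $\langle h_i,y\rangle=\langle h_i,u_\star^{(i)}\rangle=0$, so $\|Bh\|^2=\langle h,Dh\rangle$. Thus $B^*B-D$ has rank at most $2m$ and norm at most $s^2+r^2$. It follows that
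\begin{equation}\label{eq:trace}
\big|\tr(BRB^*)-\tr(RD)\big|\le2m(s^2+r^2)\|R\| .
\end{equation}

\emph{Step 4: choice of parameters.}
By Lemma~\ref{lem:ref}, we can choose $\delta$ so that $g_i((1+\delta)\lambda)^2\ge(1-\epsilon/2)g_i(\lambda)^2$ for all $\lambda\ge\lambda_+$. Suppose that the three hypotheses of the implication hold but $r^2<(1-\epsilon)\kappa_is^2$. In particular $r\le Cs/\bar\lambda$.

Let $\tau>0$ be a small constant. Choose $a=2^l$, $l\in\mathbb Z$, so that $b:=as^2/\bar\lambda\in[\tau,2\tau)$. The bounds on $s$ and $\lambda_\star$ give $|l|\le N^3$. The operator $aBRB^*$ is positive semidefinite, with rank at most $N$ and norm at most $Cb/\delta$. Also $a^2r^2s^2\le Cb^2$. Combining $\log(1+\xi)\ge\xi-\xi^2/2$ for $\xi\ge0$ with \eqref{eq:grad}--\eqref{eq:trace} and regularity, we obtain
\[
\frac{\log M_a}N\ge a\Big[c_ig_i(\lambda')s^2+\Big(\sum_{j\ne i}c_jg_j(\lambda')-\lambda_\star\Big)r^2\Big]-Cb\Big(\zeta+\frac\eta\delta+\frac\tau{\delta^2}\Big).
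\]
By $\lambda_\star\le\lambda'$ and \eqref{eq:dyson}, the square bracket is at least
\[
\frac{c_ig_i(\lambda')^2s^2-r^2}{g_i(\lambda')}\ge\frac{\epsilon\kappa_is^2}{2g_i(\bar\lambda)}\ge\frac{\epsilon c_is^2}{2\bar\lambda}.
\]
For small enough $\zeta,\eta,\tau$, this yields $M_a\ge\exp(N\epsilon c_i\tau/4)$. By Markov's inequality and a union bound over $l$, a violation has probability at most $(2N^3+1)\exp(-N\epsilon c_i\tau/4)$. This is below $e^{-2\eta N}$ after decreasing $\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower} (Finite-iteration lower bound)}\label{app:lower}

Take $\delta,\zeta,\eta$ from Proposition~\ref{prop:step}. Let $\cF_t$ be generated by the seed and the answers in rounds $1,\ldots,t$. Let $Q_{t,i}$ be the span of the product tensors against which mode-$i$ contractions were taken in these rounds. Let $V_{t,i}$ be the span of
\begin{itemize}
\item the planted vector $x^{(i)}$ and the output $u_t^{(i)}$;
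\item the answers to the mode-$i$ contractions in rounds $1,\ldots,t$;
\item the vectors inserted in slot $i$ by the other contractions in rounds $1,\ldots,t+1$.
\end{itemize}
Both spaces are $\cF_t$-measurable, and their dimensions sum to at most $3\eta N$.

Each contraction is a linear measurement of $T$ determined by the past. By induction on the rounds, given $\cF_t$, the projection of $Z$ onto the orthogonal complement of all measured directions is centered Gaussian with covariance $I/N$. The space $\cS=V_{t,i}^\perp\otimes Q_{t,i}^\perp$ lies in this complement. Indeed, the factor $Q_{t,i}^\perp$ annihilates the mode-$i$ measurements, and the factor $V_{t,i}^\perp$ annihilates the other measurements and the signal.

Hence, given $\cF_t$, the tensor $G=P_\cS T$ has the law required in Section~\ref{sec:step} and is independent of $T_0=T-G$. Since the mode-$i$ answers lie in $V_{t,i}$, the component of $T$ in $V_{t,i}^\perp\otimes Q_{t,i}$ vanishes. So the mode-$i$ fibres of $T_0$ lie in $V_{t,i}$, and Proposition~\ref{prop:step} applies conditionally. Write $r_{t,i}$ and $s_{t,i}$ for the two distances.

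Outside an event of probability $e^{-N}+e^{-2N}+d(N+1)e^{-2\eta N}\le e^{-\eta N}$, the tensor is regular, $\lambda_\star\le2e^N$, and the implication holds for all $t$ and $i$. Put $k=(1-\epsilon)\kappa$, so that $k_i\ge e^{-3N}$.

We have $s_{0,i}=1$, and $s_{t,i}=s_{t-1,i}$ when $i\notin S_t$. For $t\ge1$, the inclusion $Q_{t,i}\subseteq\bigotimes_{j\ne i}V_{t-1,j}$ gives
\begin{equation}\label{eq:geom}
s_{t,i}^2\ge1-\prod_{j\ne i}\big(1-r_{t-1,j}^2\big).
\end{equation}
Induction on $t$ now yields
\[
s_{t,i}^2\ge e^{-3Nt},\qquad r_{t,i}^2\ge k_is_{t,i}^2\ge\cE_{t,i}(k).
\]
Here the first inequality, with $t\le N$, supplies the hypothesis on $s$ that the second one needs. Finally, $u_t^{(i)}\in V_{t,i}$ implies $\sin\angle(u_t^{(i)},u_\star^{(i)})\ge r_{t,i}$.\qed

\subsection{Proof of Corollary~\ref{cor:rate} (Geometric lower bound)}\label{app:cor}

On $\{\|Z\|\le K\}$ we have $\kappa_i\asymp\beta^{-2}$ and $(d-1)\kappa_i\le1$. Thus $\|A_S\|_{\infty\to\infty}\le1$. Put
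\[
v_t=\epsilon(1-\epsilon)^{2t+1}\big(\min_i\kappa_i\big)\,A_{S_t}\cdots A_{S_1}\mathbf 1 .
\]
Then $\Sigma:=\sum_{j\ne i}v_{t,j}\le\epsilon$, and so $1-\prod_{j\ne i}(1-v_{t,j})\ge\Sigma/(1+\Sigma)\ge(1-\epsilon)\Sigma$. By induction, $\cE_{t,i}((1-\epsilon)\kappa)\ge v_{t,i}$. For a nonnegative matrix $A$ we have $\|A\mathbf 1\|_\infty\ge\spr(A)$, which gives the bound with $\qseq$. Definition~\ref{def:alg} allows us to enlarge every $S_t$ to $[d]$, which gives the bound with $\qsim$.\qed

\section{Proofs for Section~\ref{sec:upper}: matching local dynamics}

\subsection{Proof of Lemma~\ref{lem:local} (Local geometry)}\label{app:local}

Projecting \eqref{eq:kkt} onto $(x^{(i)})^\perp$ gives $\sin\angle(u_\star^{(i)},x^{(i)})\le K'/\lambda_\star\le2K'/\beta$. Also $\beta\prod_i\langle u_\star^{(i)},x^{(i)}\rangle\ge\beta-2K'>0$, so an even number of sign changes makes all overlaps positive. This proves the distance bound.

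Consequently $Y=T-\lambda_\star\bigotimes_iu_\star^{(i)}$ has $\|Y\|\le(3d+2)K'$. Since $H=H_Y(U_\star)$, part (i) follows. Since $Y(U_\star^{(-i)})=0$, the vector in (ii) equals
\[
\Big(\lambda_\star\prod_{j\ne i}\langle u^{(j)},u_\star^{(j)}\rangle-\sum_{j\ne i}b_j\Big)u_\star^{(i)}+O(\gamma).
\]
The product is at least $(1-2r_0^2)^{d-1}\ge1/2$, which proves (ii). A critical point within $r_0$ of the planted tuple has positive value, so it is fixed by the simultaneous power map. Part (ii) with $b_j=0$ and $C/\beta<1$ forces it to be $U_\star$.\qed

\subsection{Proof of Proposition~\ref{prop:contig} (Hessian comparison)}\label{app:contig}

For fixed $U$, split each mode along $u^{(j)}$ and its orthogonal complement. Write $Z=Z_0+Z_1+Z_2+Z_3$, where $Z_k$ collects the components with $k$ orthogonal slots, or at least three when $k=3$. The four terms are independent, and each has norm at most $2^d\|Z\|$. The value $T(U)$, the gradient $\nabla T(U)$ on the product of spheres, and $H_T(U)$ depend only on $Z_0$, $Z_1$ and $Z_2$, respectively. We identify $Z_2$ with $X=H_Z(U)$ and write $H_T(U)=E_U+X$, where $E_U$ is the signal part.

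Call $U$ \emph{tame} if it is within $3K/\beta$ of the planted tuple and $\|Z_0\|,\|Z_2\|,\|Z_3\|\le2^dK$. On $\{\|Z\|\le K\}$, the point $U_\star$ is tame. At any tame critical point, $Z_1$ cancels the corresponding component of the signal, which has norm at most $3dK$. Such a point therefore forces $\|Z\|\le K':=3(2^d+d)K$. By Lemma~\ref{lem:local}(iii), there is never more than one tame critical point.

The Kac--Rice formula \cite[Chapter 6]{AW} states that, for nonnegative Borel $\psi$,
\[
\E\sum_{U:\nabla T(U)=0}\psi(U,T)=\int p_U(0)\,\E\Big[\big|\det\big(T(U)I-H_T(U)\big)\big|\,\psi(U,T)\Bigm|\nabla T(U)=0\Big]\,dU,
\]
where $p_U$ is the density of $\nabla T(U)$. Let $\mathcal C$ be the convex set of matrices $X$ for which $\|Z_2\|\le2^dK$. By independence, the expected number of tame critical points with $H_T(U)\in\cB$ is
\begin{equation}\label{eq:KR}
\int\E\big[\det(\lambda-E_U-X)\,\mathbf 1_{\mathcal C}(X)\,\mathbf 1_\cB(E_U+X)\big]\,\mathfrak m(dU,d\lambda).
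\end{equation}
The measure $\mathfrak m$ does not depend on $\cB$, and on its support $\lambda\ge\beta/2$ and $\|E_U\|\le C/\beta$. Without the factor $\mathbf 1_\cB$, the integral \eqref{eq:KR} is at most one.

On $\mathcal C$ we have $\lambda-E_U-X\succeq I$. Its log-determinant is therefore $1$-Lipschitz there as a function of $\sqrt NX$ in Frobenius norm. Let $F$ be a $1$-Lipschitz extension. Gaussian concentration and $\Pbb(X\in\mathcal C)\ge1/2$ give
\[
\E e^{2(F-\E F)}\le C,\qquad\E\big[e^{F-\E F}\mathbf 1_{\mathcal C}\big]\ge c .
\]
Applying Cauchy--Schwarz inside \eqref{eq:KR} yields
\[
\Pbb(H\in\cB,\ \|Z\|\le K)\le C\sup_U\Pbb(E_U+X\in\cB)^{1/2},
\]
where $U$ ranges over the tuples within $3K/\beta$ of the planted one.

The blocks of $E_U$ have the form $\theta_{jk}v_jv_k^\top$, with unit vectors $v_j$ and $|\theta_{jk}|\le C/\beta$. By invariance of $\cB$, we may take the $v_j$ independent and uniform. The density of $E_U+X$ with respect to the law of $X$ then has second moment
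\[
\E\exp\Big(N\sum_{j<k}\theta_{jk}^2\xi_j\xi_k\Big)\le\prod_j\E\exp\big(CN\beta^{-2}\xi_j^2\big),
\]
where the $\xi_j$ are independent first coordinates of uniform unit vectors in $\R^{n_j-1}$. The even moments of $\xi_j$ are at most those of $\mathcal N(0,1/(n_j-1))$, so the product is bounded for $\beta\ge\beta_0$. A second use of Cauchy--Schwarz gives $\Pbb(E_U+X\in\cB)\le C\,\Pbb(X\in\cB)^{1/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:finite} (Finite-iteration attainment)}\label{app:finite}

\emph{The algorithm.}
On the convex set $\{\|Z\|\le K\}$, put $R=(\lambda_\star-H)^{-1}$, so that $0\prec R\preceq I$. By Lemma~\ref{lem:local} and the implicit function theorem, $U_\star$ is a smooth function of $Z$ there, with derivative $RJ^*$. It is thus $1$-Lipschitz in Frobenius norm. Compose it with the nearest-point projection onto this set to obtain a globally $1$-Lipschitz map $F=(F^{(i)})$.

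Let $V_{t,i}$ be the span of $x^{(i)}$ and the mode-$i$ answers up to round $t$. Let $u_t^{(i)}$ be the normalization of $P_{V_{t,i}}\E[F^{(i)}\mid\cF_t]$, or $x^{(i)}$ if this vector vanishes. In round $t$, request $T(U_{t-1}^{(-i)})$ for $i\in S_t$. For this algorithm, $V_{t,i}$ is exactly the space used in Appendix~\ref{app:lower}.

The conditional Gaussian Poincar\'e inequality gives
\[
\E\big\|P_{V_{t,i}}\big(F^{(i)}-\E[F^{(i)}\mid\cF_t]\big)\big\|^2\le(t+1)/N .
\]
With probability tending to one, $F=U_\star$ and $\|P_{V_{t,i}}u_\star^{(i)}\|\ge1/2$. Hence
\begin{equation}\label{eq:post}
\sin^2\angle\big(u_t^{(i)},u_\star^{(i)}\big)=r_{t,i}^2+o_\Pbb(1).
\end{equation}

\emph{The reverse one-step inequality.}
Condition on $\cF_t$ and $T_0$ as in Appendix~\ref{app:lower}, and drop the indices on $r$ and $s$. On the open convex set of $G$ for which $\|Z\|<K$, we have $\nabla^2\Phi=BRB^*$ exactly. This operator has norm at most one and rank at most $N$. For $a=N^{-1/2}$, the map $G\mapsto G-a\nabla\Phi(G)$ is therefore injective on that set, and the change of variables gives $\E[M_{-a}\mathbf 1\{\|Z\|<K\}]\le1$. Use $\log(1-\xi)\ge-\xi-\xi^2$ on $[0,1/2]$, Markov's inequality and \eqref{eq:grad}. We get
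\[
\lambda_\star r^2\le N^{-1}\tr(BRB^*)+O_\Pbb(N^{-1/2}).
\]
Since $\|R\|\le1$ and $\lambda_\star\ge\lambda_++1$, Lemma~\ref{lem:regular} with arbitrarily small $\delta,\zeta$ gives $N^{-1}\tr P_jR=c_jg_j(\lambda_\star)+o_\Pbb(1)$. The bound \eqref{eq:trace} holds for this $R$ too. By \eqref{eq:dyson}, we conclude that
\begin{equation}\label{eq:reverse}
r_{t,i}^2\le\kappa_is_{t,i}^2+o_\Pbb(1).
\end{equation}

For $i\in S_t$, the space $Q_{t,i}$ contains $\bigotimes_{j\ne i}u_{t-1}^{(j)}$. By \eqref{eq:post}, inequality \eqref{eq:geom} is then an equality up to $o_\Pbb(1)$. Induction with \eqref{eq:reverse} gives $\kappa_is_{t,i}^2\le\cE_{t,i}(\kappa)+o_\Pbb(1)$, and hence the upper bound. Theorem~\ref{thm:lower} with arbitrarily small $\epsilon$ gives the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:rate} (Attainment of the rate)}\label{app:rate}

A \emph{walk} of length $k$ is a sequence $\pi=(i_0,\ldots,i_k)$ of modes in which consecutive terms differ. Define non-backtracking polynomials in the blocks of $H$ by
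\begin{equation}\label{eq:W}
W_{(i)}=I,\qquad W_{(i,j)}=H_{ij},\qquad W_{(i,j,l,\ldots)}=H_{ij}W_{(j,l,\ldots)}-c_j\mathbf 1\{l=i\}W_{(l,\ldots)} .
\end{equation}

\begin{lemma}[Haagerup inequality at the maximizer]\label{lem:haag}
Fix $L$ and let $\beta\ge\beta_0$. With probability tending to one, for all $k\le L$ and all real coefficients $\gamma_\pi$ on the walks of length $k$ with two given endpoints,
\[
\Big\|\sum_\pi\gamma_\pi W_\pi\Big\|\le C(k+1)\Big(\sum_\pi\gamma_\pi^2\,c_{i_0}\cdots c_{i_{k-1}}\Big)^{1/2}.
\]
The constant $C$ does not depend on $L$.
\end{lemma}

\begin{proof}
First replace $H$ by the operator $\mathsf h$ of Appendix~\ref{app:ref}. From $\ell_{ji}^*\ell_{jl}=c_j\mathbf 1\{l=i\}\mathsf p_l$ and \eqref{eq:W}, induction gives
\[
W_\pi=\sum_{m=0}^k\ell_{i_0i_1}\cdots\ell_{i_{m-1}i_m}\,\ell_{i_{m+1}i_m}^*\cdots\ell_{i_ki_{k-1}}^* .
\]
The $m$th term replaces the prefix $i_k\cdots i_m$ of a word by $i_0\cdots i_m$, and annihilates words without that prefix. Its weight is $\prod_{l\ne m}\sqrt{c_{i_l}}\le C\sqrt{c_{i_0}\cdots c_{i_{k-1}}}$. For fixed $m$, the sum over $\pi$ is thus a scalar matrix acting on prefixes, with one entry for each walk, tensored with the identity on suffixes. Bounding that matrix by its Frobenius norm and summing over $m$ proves the inequality for $\mathsf h$.

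Strong convergence and a finite net of coefficient vectors give the inequality for $X$, at the cost of an absolute factor. The event is invariant under block-diagonal orthogonal conjugation, so Proposition~\ref{prop:contig} transfers it to $H$.
\end{proof}

We now prove the theorem on $\{\|Z\|\le K\}$. Write $g_i=g_i(\lambda_\star)$. Constants may depend on $p$. A \emph{node} is a pair $v=(t,i)$ with $i\in S_t$. For $j\ne i$, its $j$-parent is $vj=(\tau_j(t),j)$. For a walk $\pi=(i,i_1,\ldots,i_k)$, write $v\pi=vi_1\cdots i_k$. The update \eqref{eq:iter} at $v$ uses only the vectors at the nodes $vj$ and $vji$, which lie in the preceding $2p$ rounds.

\emph{Step 1: weights.}
We claim that there are numbers $a_v$ with $a_{(t+p,i)}=q^{2p}a_{(t,i)}$ and
\begin{equation}\label{eq:weights}
a_v=\kappa_i\sum_{j\ne i}a_{vj},\qquad\beta^{-C}q^{2t}\le a_v\le\beta^Cq^{2t}\qquad(v=(t,i)).
\end{equation}
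Each $A_S$ satisfies $(\min_i\kappa_i)\mathbf 1\le A_S\mathbf 1\le\mathbf 1$, so $c/\beta\le q\le1$. Let $\alpha_0\ge0$ be a Perron eigenvector of $A_{S_p}\cdots A_{S_1}$ with $\|\alpha_0\|_\infty=1$. Define $\alpha_t=A_{S_t}\alpha_{t-1}$, extend to negative $t$ by $\alpha_{t+p}=q^{2p}\alpha_t$, and put $a_{(t,i)}=\alpha_{t,i}$. Then $q^{2p}\le\|\alpha_t\|_\infty\le1$ for $0\le t\le p$.

For a singleton schedule, $a_v=\kappa_i\sum_{j\ne i}\alpha_{t,j}$, which implies $a_v\ge\kappa_i\|\alpha_t\|_\infty$. For the simultaneous schedule we take $p=1$, and then $\alpha_{0,i}=\kappa_i\sum_j\alpha_{0,j}/(q^2+\kappa_i)\ge\kappa_i/2$. This proves \eqref{eq:weights}.

\emph{Step 2: linearization.}
Since $\E\lambda_\star\ge\beta$, we have $0\le b_j\le1$. Lemma~\ref{lem:local}(ii), with $C/\beta\le\beta^{-1/2}$, gives
\begin{equation}\label{eq:crude}
\|U_t-U_\star\|_{\max}\le\beta^{-t/(4p)} .
\end{equation}
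Let $h_v$ be the projection of $u_t^{(i)}$ onto $(u_\star^{(i)})^\perp$, so that $\|u_t^{(i)}-u_\star^{(i)}\|\le2\|h_v\|$. The vector \eqref{eq:iter} has norm at least $\beta/4$, and its first two derivatives in these coordinates are $O(\beta)$. Taylor's formula therefore gives, uniformly in $\beta$,
\[
h_v=\Big(\lambda_\star-\sum_{j\ne i}b_j\Big)^{-1}\sum_{j\ne i}\big(H_{ij}h_{vj}-b_jh_{vji}\big)+O\Big(\max_{j\ne i}\big(\|h_{vj}\|^2+\|h_{vji}\|^2\big)\Big).
\]
Define $\xi_v$ by
\begin{equation}\label{eq:lin}
h_v=g_i\sum_{j\ne i}\big(H_{ij}h_{vj}-c_jg_jh_{vji}\big)+\xi_v ,
\end{equation}
and let $m_t$ be the maximum of $\|h_{v'}\|/\sqrt{a_{v'}}$ over the nodes in rounds $t-2p,\ldots,t-1$. By \eqref{eq:weights} and $\kappa_i=c_ig_i^2$,
\begin{equation}\label{eq:terms}
g_i\|H_{ij}h_{vj}\|+g_ig_j\|h_{vji}\|\le C\sqrt{a_v}\,m_t .
\end{equation}
We claim that for each $\theta>0$ there is a constant $t_0$ such that, with probability tending to one,
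\begin{equation}\label{eq:xi}
\|\xi_v\|\le\theta\sqrt{a_v}\,m_t\qquad\text{for all $t\ge t_0$ and all $U_0$ in the basin.}
\end{equation}
Gaussian concentration gives $\lambda_\star-\E\lambda_\star=o_\Pbb(1)$. By \eqref{eq:dyson}, the coefficients in Taylor's formula and in \eqref{eq:lin} then agree up to factors $1+o_\Pbb(1)$, and \eqref{eq:terms} controls the discrepancy. By \eqref{eq:weights} and \eqref{eq:crude}, the quadratic remainder is at most $\beta^{C-t/(4p)}\sqrt{a_v}\,m_t$. This proves \eqref{eq:xi}.

Now take the cyclic schedule with $b_j=0$ and $\beta\to\infty$. Here $\lambda_\star g_i\to1$ and $vji=(t-d,i)$, so $a_{vji}=q^{-2d}a_v$. By Proposition~\ref{prop:schedule}, the omitted shift satisfies
\[
g_ig_j\|h_{vji}\|\le C\beta^{-2}q^{-d}\sqrt{a_v}\,m_t\le C\beta^{-(d-2)/(d-1)}\sqrt{a_v}\,m_t .
\]
So \eqref{eq:xi} holds in this case as well.

\emph{Step 3: propagation over $L$ rounds.}
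Fix $L\ge2p$ and $t_1\ge t_0$, and consider the nodes in rounds $t_1,\ldots,t_1+L-1$. Let $M$ be the maximum of $\|h_v\|/\sqrt{a_v}$ over them. In \eqref{eq:lin}, absorb all terms from nodes before round $t_1$ into the source, and call the new source $\xi_v'$. By \eqref{eq:terms} and \eqref{eq:xi}, for $\theta\le1$,
\[
\|\xi_v'\|\le\sqrt{a_v}\,(Cm_{t_1}+\theta M).
\]
Set $\xi'=0$ before round $t_1$. Then
\[
h_v=\sum_{\pi=(i_0,\ldots,i_k),\ i_0=i}g_{i_0}\cdots g_{i_{k-1}}\,W_\pi\,\xi'_{v\pi} .
\]
Indeed, \eqref{eq:W} shows that the right side solves the same triangular system.

Group the nonzero terms by the length $k<L$ and the node $v'=v\pi$. There are at most $dL^2$ groups. Iterating \eqref{eq:weights} $k$ times shows that $\sum\kappa_{i_0}\cdots\kappa_{i_{k-1}}\le a_v/a_{v'}$ within a group. By Lemma~\ref{lem:haag}, each group contributes at most $CL\sqrt{a_v/a_{v'}}\,\|\xi'_{v'}\|$. Hence
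\[
M\le C_1L^3(m_{t_1}+\theta M),
\]
with $C_1\ge1$ independent of $L$ and $\theta$.

Choose $L$ with $2C_1L^3\le(1+\epsilon)^L$, and then $\theta=1/(2C_1L^3)$. This gives $m_{t_1+L}\le M\le(1+\epsilon)^Lm_{t_1}$. Iterate from $m_{t_0}\le\beta^{C_{\epsilon,p}}$ and use \eqref{eq:weights}.\qed

\section{Proofs for Sections~\ref{sec:equal} and~\ref{sec:warm}: schedules and warm starts}

\subsection{Proof of Proposition~\ref{prop:schedule} (The best schedule)}\label{app:schedule}

The spectral radius of a nonnegative matrix is monotone in its entries. It therefore suffices to treat the case in which all $\kappa_i$ equal $k$. Put $y=\phi(k)\le1$.

Suppose a vector dominates, coordinate by coordinate, some permutation of $\alpha(1,y,\ldots,y^{d-1})$. After any one coordinate is deleted, the rest dominates a permutation of $\alpha(y,\ldots,y^{d-1})$. The coordinate inserted by $A_{\{i\}}$ is then at least $k\alpha(y+\cdots+y^{d-1})=\alpha y^d$. So the new vector dominates a permutation of $\alpha y(1,y,\ldots,y^{d-1})$.

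Starting from $\mathbf 1$, we see that every product of $p$ singleton matrices has $\infty\to\infty$ norm at least $y^p$. Gelfand's formula gives $\qseq^2\ge y$. For the cyclic product, $(1,y,\ldots,y^{d-1})$ is a positive eigenvector with eigenvalue $y^d$, so equality holds.

The orders of magnitude follow from $\kappa_i\asymp\beta^{-2}$, from $\phi(k)\sim k^{1/(d-1)}$ as $k\to0$, and from the row sums $(d-1)\kappa_i$ of $A_{[d]}$.\qed

\subsection{Proof of Proposition~\ref{prop:advice} (Lower bound after a hint)}\label{app:advice}

In the setting of Section~\ref{sec:step}, view tensors as linear maps from $\bigotimes_{j\ne i}\R^{n_j}$ to $\R^{n_i}$. The ranges of $T_0$ and $G$ are orthogonal. Hence $w$ maximizes $\|T_0w\|^2+\|Gw\|^2$ over unit product tensors, and $\|Gw\|=\lambda_\star r$.

For $\theta>0$, let $\bar w$ be a unit product tensor that maximizes $\|T_0\bar w\|^2+\theta^2\dist(\bar w,Q)^2$. It does not depend on $G$. If $\dim V\le n_i/2$ and $\theta$ is small, the chi-square small-ball bound shows that $\|G\bar w\|\ge\theta\dist(\bar w,Q)$ except with probability $(C\theta)^{cN}$. In that case
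\[
\|T_0w\|^2+\lambda_\star^2r^2\ge\|T_0\bar w\|^2+\theta^2\dist(\bar w,Q)^2\ge\|T_0w\|^2+\theta^2s^2,
\]
so $r\ge\theta s/\lambda_\star$.

Take $\theta^2=e^{-C'(L+1)}$, with $C'$ so large that the exceptional probability is at most $e^{-(L+2)N}$. Each fixed value of the hint defines an ordinary contraction algorithm, which we stop if it tries to exceed $\eta N$ contractions. Apply the bound to it through the conditioning of Appendix~\ref{app:lower}. A union bound over hints, rounds and modes gives $r_{t,i}^2\ge k_is_{t,i}^2$ for all of them, with probability at least $1-e^{-N}$. The induction based on \eqref{eq:geom} completes the proof.\qed

\end{document}
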